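# A Short Proof of the 1.62-Approximation for Budget-Constrained Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budget-constrained auction, a seller holds a stock of several items, and each bidder names a unit price and a maximum quantity for every item, together with an overall budget. Garg, Kumar and Pandit proved that the maximum revenue can be approximated within a factor of $(1+\sqrt5)/2$ in deterministic polynomial time. We give a short, self-contained proof of their theorem, with stocks and quantities written in binary and no restriction on the size of the bids. The algorithm makes fourteen greedy passes over the items and handles each item by one sort. It solves no linear program and uses no randomness. The analysis rests on a single potential function, given in closed form.

**Keywords:** auctions, winner determination, approximation algorithm, greedy algorithm.

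## 1 Introduction

When many items are sold at once, a bidder may wish to bid on more than he can afford. A *budget-constrained auction* lets him do so safely: he declares a budget, and pays the smaller of that budget and the sum of his winning bids. The budgets tie the items together, and finding an allocation of maximum revenue is NP-hard [10].

Garg, Kumar and Pandit [10, Theorem 3] gave a factor-$\frac{1+\sqrt5}{2}$ approximation. They solve a linear program, simplify the graph of its fractional variables by four kinds of exchange, and round along maximal paths. Better factors have since been obtained for the version in which the goods are listed one by one. Andelman and Mansour [1] reached $e/(e-1)$, Azar et al. [2] reached $3/2$, and Chakrabarty and Goel [4] and Srinivasan [14] reached $4/3$. Kalaitzis [12] went slightly below $4/3$.

The simplest earlier proofs known to us take one of three routes.

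- The proof in [1] solves a linear program, rounds it independently, bounds the expectation of a truncated sum, and then derandomizes.
- The iterative rounding of [4] and the bucket algorithm of Kalaitzis et al. [13, Section 3] also solve a linear program. They then use, respectively, the structure of its extreme points and a decomposition into matchings.
- The primal-dual algorithm of [4] needs no solver. It maintains an approximate dual solution while reassigning goods, and needs an argument that the reassignments stop.

In this paper we reprove the theorem of [10] without any of these steps. One greedy operation is carried out a fixed number of times, and the result is compared directly with an optimal integral allocation. The proof relies on no outside result, not even the polynomial solvability of linear programs. Our aim is simplicity, and we do not improve the best known factor.

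Formally, the *budget-constrained auction problem (BCAP)* has $N$ bidders and $M$ items. Item $j$ has a stock of $Q_j$ units. Bidder $i$ has budget $D_i$, and bids $b_{i,j}\ge 0$ per unit for up to $q_{i,j}$ units of item $j$. The problem is the integer program

$$\max\ \sum_{i=1}^N\Big(\sum_{j=1}^M b_{i,j}x_{i,j}-d_i\Big) \tag{1}$$

subject to, for all $i$ and $j$,

$$\sum_{i=1}^N x_{i,j}\le Q_j,\qquad x_{i,j}\in\{0,1,\dots,q_{i,j}\}, \tag{2}$$

$$\sum_{j=1}^M b_{i,j}x_{i,j}-d_i\le D_i,\qquad d_i\ge 0. \tag{3}$$

All data are written in binary. By scaling, and by deleting bidders with no budget, we may assume that the bids are integers and the budgets are positive integers. An *allocation* is a matrix $x$ satisfying (2). With the smallest feasible discount $d_i$, bidder $i$ pays

$$r_i(x)=\min\Big\{D_i,\ \sum_j b_{i,j}x_{i,j}\Big\}.$$

We write $OPT$ for the maximum of the revenue $\sum_i r_i(x)$.

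Our ingredients come from submodular maximization. All passes but the last form a discrete version of Vondrák's continuous greedy algorithm [15]. The closest earlier algorithm is TabularGreedy, of Golovin, Krause and Streeter [11], which has the same double loop. It ends with a random choice, and its stated guarantee after $T$ passes loses an additive $\binom M2/T$. We avoid this loss by comparing marginal values with those at the end of the pass. That is the argument of Fisher, Nemhauser and Wolsey [7], which Badanidiyuru and Vondrák [3] used to run continuous greedy with a constant step. A recent randomized alternative to continuous greedy is given in [8].

Our potential function is the known approximation of a budgeted sum by a coverage function [5, 6]. The last pass amounts to the method of conditional expectations, as used for MAX SAT in [9]. What we add is the combination of these ideas, and the treatment of the entire stock of an item as a single greedy choice. This last point keeps the running time polynomial when quantities are written in binary.

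### 1.1 Paper Outline

Section 2 describes the algorithm, and Section 3 supplies its only subroutine. Section 4 proves the main result, Theorem 3. Appendix A, which the main result does not need, recovers the comparison with the linear relaxation made in [10], for bids capped at the budgets.

## 2 Our Algorithm

An *allotment* of item $j$ is an integer vector $z=(z_1,\dots,z_N)$ with $0\le z_i\le q_{i,j}$ and $\sum_i z_i\le Q_j$. An allocation is thus a free choice of one allotment $x_j$ for each item $j$. The *share* of bidder $i$'s budget that $z$ uses is

$$s_{i,j}(z)=\min\{1,\ b_{i,j}z_i/D_i\}\in[0,1],$$

and $(s_{1,j}(z),\dots,s_{N,j}(z))$ is a *share vector* of item $j$. In these terms,

$$r_i(x)=D_i\min\Big\{1,\ \sum_j s_{i,j}(x_j)\Big\}. \tag{4}$$

**Theorem 1.** *Given an item $j$ and rational weights $w_1,\dots,w_N\ge0$, an allotment $z$ maximizing $\sum_i w_i s_{i,j}(z)$ can be found in polynomial time, by sorting at most $2N$ numbers.*

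We call this procedure $best(j,w)$ and describe it in Section 3.

The algorithm, shown in Figure 1, has an integer parameter $T\ge1$, which will be 13. It keeps an $N\times M$ table $y$. Each of $T$ *growth passes* adds $1/T$ of a share vector to every column. A *closing pass* then replaces every column by a single share vector.

```
algorithm greedy_passes(T)
begin
    y[i,j] = 0 for all i, j
    for t = 1, ..., T+1
        for j = 1, ..., M
            w[i] = D_i * (product over k ≠ j of (1 - y[i,k])), for all i
            x_j  = best(j, w)
            if (t ≤ T)                                 // growth pass
                y[i,j] = y[i,j] + s_{i,j}(x_j)/T, for all i
            else                                       // closing pass
                y[i,j] = s_{i,j}(x_j), for all i
    return (x_1, ..., x_M)
end
```

**Fig. 1.** The algorithm

A column receives $T$ increments, each with entries in $[0,1/T]$, before it is replaced. Hence the entries of $y$ always lie in $[0,1]$, and the weights are nonnegative. The output consists of one allotment per item, so it is an allocation.

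## 3 Obtaining Best Allotments

*Proof of Theorem 1.* Fix a bidder $i$ and put $a=b_{i,j}/D_i$. For $1\le k\le q_{i,j}$, the $k$-th unit given to him raises the weighted sum by the *gain*

$$w_i\big(\min\{1,ka\}-\min\{1,(k-1)a\}\big).$$

If $a=0$, all his gains are zero. Otherwise they equal $w_ia$ for $k\le\lfloor 1/a\rfloor$, the next one is no larger, and the rest are zero. So his gains are nonincreasing, and the positive ones form at most two blocks of equal values.

Sort the at most $2N$ blocks of all bidders by decreasing gain. Take them in this order, the last one possibly in part, until $Q_j$ units have been taken or no block remains. Give each bidder as many units as were taken from his blocks. Since his first gains are his largest, this allotment is worth at least the total gain taken. No allotment is worth more, because the value of any allotment is a sum of at most $Q_j$ of the listed gains. ∎

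## 4 Correctness and Performance

Define

$$P_i(y)=\prod_{j=1}^M(1-y_{i,j}),\qquad f(y)=\sum_{i=1}^N D_i\big(1-P_i(y)\big).$$

The potential $f$ is an affine function of any one column $j$, and its coefficients are the weights that the algorithm computes when it visits $j$:

$$f(y)=\sum_i w_i\,y_{i,j}+\sum_i(D_i-w_i),\qquad w_i=D_i\prod_{k\ne j}(1-y_{i,k}). \tag{5}$$

Consider the following statements about the table after $t$ growth passes.

**Invariant 1.** *Each column $j$ is $1/T$ times a sum of $t$ share vectors of item $j$.*

**Invariant 2.** $OPT-f(y)\le(1+1/T)^{-t}\,OPT$.

**Theorem 2.** *Both invariants hold for $t=0,1,\dots,T$.*

*Proof.* Invariant 1 restates the update rule. Invariant 2 holds for $t=0$ because $f(0)=0$.

Let $x^*$ be an optimal allocation, and consider a growth pass that takes the table from $y$ to $y'$. No entry decreases during the pass, so every weight computed in it satisfies $w_i\ge D_iP_i(y')$. By (5) and the choice of $x_j$, the visit to item $j$ raises $f$ by

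$$\frac1T\sum_i w_i\,s_{i,j}(x_j)\ \ge\ \frac1T\sum_i w_i\,s_{i,j}(x^*_j)\ \ge\ \frac1T\sum_i P_i(y')\,D_i\,s_{i,j}(x^*_j).$$

By (4), $r_i(x^*)$ is at most $D_i\sum_j s_{i,j}(x^*_j)$ and also at most $D_i$. Summing over $j$ and using these two bounds in turn gives

$$T\big(f(y')-f(y)\big)\ \ge\ \sum_i P_i(y')\,r_i(x^*)\ =\ OPT-\sum_i\big(1-P_i(y')\big)r_i(x^*)\ \ge\ OPT-f(y').$$

This rearranges to $OPT-f(y')\le(1+1/T)^{-1}\big(OPT-f(y)\big)$, and Invariant 2 follows by induction. ∎

**Lemma 1.** *Suppose that each column $j$ of $y$ is a convex combination of share vectors of item $j$. Then the closing pass, started from $y$, returns an allocation of revenue at least $f(y)$.*

*Proof.* When the pass reaches item $j$, column $j$ is still a convex combination of share vectors. It is replaced by a share vector of maximum weighted sum, so by (5) the potential does not decrease.

The final table $\hat y$ has entries $\hat y_{i,j}=s_{i,j}(x_j)$. For numbers $u_j\in[0,1]$ we have $1-\prod_j(1-u_j)\le\min\{1,\sum_j u_j\}$. Hence (4) gives $\sum_i r_i(x)\ge f(\hat y)\ge f(y)$. ∎

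**Theorem 3.** *With $T=13$, the algorithm of Figure 1 is a deterministic polynomial-time factor-$\frac{1+\sqrt5}{2}$ approximation algorithm for BCAP.*

*Proof.* After the growth passes, Invariant 1 supplies the hypothesis of Lemma 1. By Invariant 2, the revenue is therefore at least $\big(1-(1+1/T)^{-T}\big)OPT$.

Let $\varphi=\frac{1+\sqrt5}{2}$. The first six terms of the binomial expansion give

$$\Big(1+\frac1{13}\Big)^{13}>1+1+0.461+0.130+0.025+0.003=2.619>\varphi^2.$$

So the revenue is at least $(1-\varphi^{-2})\,OPT=OPT/\varphi$.

The algorithm makes $14M$ visits, each of which computes $N$ products and calls *best* once. Every entry $y_{i,j}$ is an integer multiple of $1/(13D_i)$ in $[0,1]$, so the weights have polynomial length. By Theorem 1, the running time is polynomial. ∎

## A Comparison with the Linear Relaxation

The analysis in [10] measures revenue against the relaxation of (1)–(3) in which $x_{i,j}$ ranges over the real interval $[0,q_{i,j}]$. Lemma 1 yields such a bound too, with the factor $e/(e-1)<\varphi$ of [1].

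In this appendix we assume that $b_{i,j}\le D_i$. Capping the bids in this way changes the revenue of no integral allocation. Without the cap no constant factor is possible: if $N$ bidders with budget 1 each bid $N$ for a single unit, the relaxation has value $N$ while $OPT=1$.

**Theorem 4.** *Suppose that $b_{i,j}\le D_i$ for all $i,j$. From a rational feasible solution of the relaxation with value $V$, one closing pass produces an allocation of revenue at least $(1-1/e)V$, in polynomial time.*

*Proof.* Let $\xi_{i,j}$ be the fractional quantities, and put $a_{i,j}=b_{i,j}/D_i\le1$ and $\ell_i=\sum_j a_{i,j}\xi_{i,j}$. By (3), $V\le\sum_i D_i\min\{1,\ell_i\}$.

We build column $j$ by the classical method of systematic sampling. Let $c_0=0$ and $c_i=\xi_{1,j}+\dots+\xi_{i,j}$. For $u\in[0,1)$ put

$$z_i(u)=\lfloor c_i+u\rfloor-\lfloor c_{i-1}+u\rfloor.$$

Then $z_i(u)$ is $\lfloor\xi_{i,j}\rfloor$ or $\lceil\xi_{i,j}\rceil$, and its average over $u$ is $\xi_{i,j}$. Also $\sum_i z_i(u)=\lfloor c_N+u\rfloor\le Q_j$, so $z(u)$ is an allotment. Let $y_{i,j}$ be the average of $s_{i,j}(z(u))$. The table $y$ satisfies the hypothesis of Lemma 1.

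Write $a=a_{i,j}$ and $\xi_{i,j}=n+\theta$, with $n$ an integer and $0\le\theta<1$. Explicitly,

$$y_{i,j}=(1-\theta)\min\{1,an\}+\theta\min\{1,a(n+1)\},$$

so the table is computable in polynomial time. For integers $k\ge0$ we have $1-\min\{1,ak\}\le(1-a)^k$, with the convention $0^0=1$. Therefore

$$1-y_{i,j}\le(1-a)^n(1-a\theta)\le e^{-a\xi_{i,j}}.$$

Multiplying over $j$ gives $P_i(y)\le e^{-\ell_i}$. Since $1-e^{-\ell}$ is concave and increasing in $\ell$,

$$f(y)\ \ge\ \sum_i D_i\big(1-e^{-\ell_i}\big)\ \ge\ (1-1/e)\sum_i D_i\min\{1,\ell_i\}\ \ge\ (1-1/e)V.$$

Lemma 1 completes the proof. ∎
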